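# A Square-Root Law for Non-Interactive Streaming Data Collection with Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Telemetry systems based on local differential privacy (LDP) query each user repeatedly, and the answers tend to change slowly. The correlated Gaussian mechanism (CGM) of Bao et al. exploits slow change for one task, estimating the values, with one kind of noise. This paper determines, up to logarithmic factors, what slow change is worth for an arbitrary task.

Consider streams of length $l$ in a finite metric space, where moving from $u$ to $v$ takes $\rho(u,v)\le D\le l$ timestamps. We prove that non-interactive streaming LDP is equivalent to *one-shot* LDP with one extra requirement: the Hellinger distance between the reports on $u$ and $v$ is at most a budget-dependent multiple of $\sqrt{\rho(u,v)/l}$. The equivalence holds for every task and preserves the number of users, provided that users randomize independently and may be queried at different local timestamps. For small budgets it loses a factor $O(\log D)$ in the budget, which is optimal in the worst case. For other budgets it loses a polylogarithmic factor and slightly increases the failure probability.

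For i.i.d. users with a common clock and $\epsilon\le1$, we characterize the sample complexity of every workload of convex queries within $O(\log^2D)$. We also obtain tight rates for histograms and hot spots on grids of fixed dimension.

## 1 INTRODUCTION

Under local differential privacy (LDP), each user randomizes her data before an untrusted aggregator sees it. Deployed systems collect such reports repeatedly [9, 13], so one privacy budget has to cover a whole stream. Fortunately, real streams are not arbitrary. A taxi, for example, cannot cross a city between two consecutive reports.

Bao, Yang, Xiao and Ding [4] formalize this with a public *differential bound* $C$ on the distance between consecutive items. Their correlated Gaussian mechanism (CGM) reuses part of the previous noise. For data of unit range, it reduces the variance to about $4C$ times that of independent perturbation. They leave open the extension to histograms, heavy hitters and pure $\epsilon$-LDP. Behind these questions lies a more basic one: *which analyses can be maintained privately on slowly moving data, and with what budget?*

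We answer this question by removing time from the problem. Let $V$ be a finite domain and $l$ the length of the streams. Let $\rho(u,v)\le D\le l$ be the number of timestamps needed to move from $u$ to $v$. For $\epsilon\le1$, call a one-shot randomizer $R$ *$\epsilon$-root-private* if it is $\epsilon$-LDP and

$$H(R(u),R(v))\le\epsilon\sqrt{\rho(u,v)/l}\qquad\text{for all }u,v\in V,$$

where $H$ is the Hellinger distance. Our main result, Theorem 5.1, concerns non-interactive protocols whose users randomize independently. It has two directions.

First, every root-private randomizer can reuse its noise. If $\epsilon\log(2D)$ is below an absolute constant, we give an online mechanism whose report at each time $t$ has *exactly* the distribution $R(x_t)$. Its entire output is pure $O(\epsilon\log(2D))$-LDP. The aggregator simply runs its one-shot algorithm on the current reports.

Second, no streaming protocol can do substantially more. From any $\epsilon$-LDP streaming protocol we extract a $16\epsilon$-root-private one-shot protocol for the same task, with the same users and failure probability. The streaming protocol may be biased or nonlinear, and may use the whole history of reports.

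The equivalence extends to all budgets. The loss is then polylogarithmic in $l$, $|V|$, the number $n$ of users, and the inverse of an added failure probability.

The second direction requires the protocol to work when users are at different points of their streams, as when they enroll on different days. We show that this requirement is necessary for a statement about all tasks. It is not needed for workloads of convex queries, such as threshold tests on frequencies, means and quantiles. For i.i.d. users and $\epsilon\le1$, a convex program independent of $l$ determines their sample complexity within $O(\log^2(2D))$.

In that same setting, consider points moving on a grid of spacing $C$ in $[0,1]^d$, for fixed $d$. We show that the optimal earth mover's error for their histogram is $\Theta\big((Cl/n\epsilon^2)^{1/(2d+1)}\big)$, whenever this quantity lies in $[C,1]$.

Section 2 gives background, and Section 3 defines the problem. Section 4 presents the mechanism. Section 5 proves the equivalence, and Section 6 applies it. Section 7 discusses related work, and Section 8 concludes.

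## 2 PRELIMINARIES

### 2.1 Local Differential Privacy

We identify a randomized output with its distribution.

**Definition 2.1 ($\epsilon$-LDP).** A mechanism $\mathcal M$ is $\epsilon$-LDP if $\Pr[\mathcal M(x)\in O]\le e^\epsilon\Pr[\mathcal M(x')\in O]$ for all valid inputs $x,x'$ and all events $O$.

For a streaming mechanism, $x$ and $x'$ are whole streams and $O$ concerns all reports. Put $\kappa(\epsilon)=\min\{\epsilon,\epsilon^2\}$. An $\epsilon$-LDP mechanism satisfies $\mathrm{KL}(\mathcal M(x)\|\mathcal M(x'))\le\min\{\epsilon,\epsilon^2/2\}$ [7]. By convexity, every random input $X$ then satisfies

$$I(X;\mathcal M(X))\le\kappa(\epsilon).\tag{1}$$

### 2.2 Hellinger Distance

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use the following standard facts (see, *e.g.*, [23]). The distance $H$ is a metric, and $\mathrm{TV}^2\le H^2\le\mathrm{KL}$. Its square is jointly convex, is subadditive over products, and does not increase under post-processing.

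Suppose that $P,P'$ have densities $p,p'\in[e^{-\epsilon},e^\epsilon]$ with respect to a probability measure $Q$. Factoring $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ gives

$$4e^{-\epsilon}H^2(P,P')\le\|p-p'\|^2\le4e^{\epsilon}H^2(P,P').\tag{2}$$

Here and below, $\|\cdot\|$ is the $L^2(Q)$ norm for functions and the Euclidean norm for vectors.

## 3 PROBLEM SETTING

### 3.1 Problem Definition

Let $V$ be a finite set with an integer-valued metric $\rho$ of diameter $D$. Assume $1\le D\le l$ and $l\ge2$, and put $J=\lceil\log_2D\rceil$. Each user holds a stream $x=(x_0,\dots,x_{l-1})$ from a public set $K\subseteq V^l$ with two properties.

* **(A1)** Every $x\in K$ satisfies $\sum_{t\ge1}\rho(x_{t-1},x_t)\le2l$.
* **(A2)** For all $u\ne v$ there is a fixed *route*, a sequence in $V$ leading from $u$ to $v$ in $\rho(u,v)$ steps. Any $l$ consecutive positions of an itinerary made of routes and pauses form a stream in $K$.

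Three examples show the scope of the model.

*Differential bound.* Let $K$ consist of the walks, with pauses, on a connected graph. Let $\rho$ be the hop distance, and use shortest paths as routes. Joining the points of $V\subset\mathbb R^d$ that are within distance $C$ gives the model of [4] on a finite domain.

*Average differential bound.* Let $K$ contain all streams satisfying (A1). The route stays at $u$ for $\rho(u,v)-1$ steps and then jumps to $v$. A window of an itinerary has total length at most $l+D$, so (A2) holds. With $\rho(u,v)=\lceil\|u-v\|/C\rceil$, this set contains every stream whose differential is at most $C$ *on average over time*. Sudden jumps need not be clipped.

*Few changes.* If, in the previous example, $\rho(u,v)=D$ for all $u\neq v$, we obtain the categorical streams with at most $2l/D$ changes.

A *task* for $n$ users is a collection of pairs $(\Pi,A)$, where $\Pi$ is a distribution on $V^n$ and $A$ is a set of acceptable answers. Point masses give worst-case tasks, and product distributions give statistical ones. A one-shot protocol solves the task with failure probability $\beta$ if, for every pair, its answer on inputs drawn from $\Pi$ lies in $A$ with probability at least $1-\beta$.

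All protocols are non-interactive. Users may run different mechanisms, and they use independent randomness. A streaming mechanism must produce its report at time $t$ before seeing later items.

**Problem Definition.** *A streaming protocol solves a task with failure probability $\beta$ if the following holds for every pair $(\Pi,A)$, all local timestamps $t_1,\dots,t_n$, and every joint distribution of valid streams with $(x_{1,t_1},\dots,x_{n,t_n})\sim\Pi$. Given each $t_k$ and the reports of user $k$ up to time $t_k$, the aggregator answers in $A$ with probability at least $1-\beta$.*

We speak of a *common clock* when this is required only for $t_1=\dots=t_n$.

**Definition 3.1 (Root privacy).** A randomizer $R$ on $V$ is *$\epsilon$-root-private* if it is $\epsilon$-LDP and $H^2(R(u),R(v))\le\kappa(\epsilon)\rho(u,v)/l$ for all $u,v$. A one-shot protocol is $\epsilon$-root-private if each user's randomizer is.

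### 3.2 Naive Solutions

Running a one-shot randomizer independently at each timestamp ignores $\rho$. Repeating the last report until the item changes gives the correct distribution at each time, but leaks when the changes occur.

In the opposite direction, one could feed a streaming mechanism the constant stream $(u,\dots,u)$. This need not give root privacy, since the mechanism may spend its whole budget on distinguishing two nearby constant streams. Streams that move randomly between $u$ and $v$ handle the single pair $(u,v)$. A one-shot user, however, knows only $u$. She needs one distribution over streams that works against every $v$ at once.

## 4 NOISE REUSE FOR ARBITRARY RANDOMIZERS

### 4.1 Rationale

We begin with an informal calculation. Cut a stream into $l/r$ blocks of length $r$. Across a typical block, the output distribution of a root-private randomizer moves by about $\epsilon^2r/l$ in squared Hellinger distance. These movements add up to $\epsilon^2$, whatever $r$ is. The square-root condition thus gives every time scale the same allowance.

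For example, report a sign with mean $au$, where $u\in[-\frac12,\frac12]$ and $\rho(u,v)\approx|u-v|/C$. Root privacy permits $a^2\approx\epsilon^2/(Cl)$. Dividing the report by $a$ gives variance of order $Cl/\epsilon^2$, which has the same dependence on $C$ and $l$ as CGM.

### 4.2 The Mechanism in General Form

To let squared movements add under pure privacy, we use a variant of the imaginary Riesz product [22]. Write $\mathrm i=\sqrt{-1}$.

**Lemma 4.1.** *Let $Q$ be a probability measure and $0\le b\le1/6$. Let $g_1,\dots,g_m$ be real functions with $\int g_k\,dQ=0$, $|g_k|\le1$ and $\sum_k\|g_k\|^2\le1$. Define*

$$\psi_k=1+\|g_k\|^2-g_k^2+\mathrm ig_k,\qquad F_k(y_1,\dots,y_k)=1+b\operatorname{Im}\prod_{r\le k}\psi_r(y_r).$$

*Then $F_k$ is a probability density with respect to $Q^{\otimes k}$, with values in $[1-eb,1+eb]$. Integrating out $y_k$ gives $F_{k-1}$. Under $F_m$, the coordinate $y_k$ has density $1+bg_k$.*

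*Proof.* With $c=\|g_k\|^2$, we have

$$|\psi_k|^2=(1+c)^2-g_k^2(1+2c-g_k^2)\le(1+c)^2.$$

Every partial product therefore has modulus at most $\exp(\sum_k\|g_k\|^2)\le e$. Since $\int\psi_k\,dQ=1$, integrating out a variable deletes its factor. All claims follow. □

Now let $f_0,\dots,f_{l-1}$ be probability densities with respect to $Q$, arriving one at a time. Fix a top level $N\ge0$ and positive weights $b_0,\dots,b_N$ with sum $b$. Write $\lfloor t\rfloor_j=2^j\lfloor t/2^j\rfloor$. For each multiple $s$ of $2^j$ in $[0,l)$, put

$$\Delta_{j,s}=f_s-f_{\lfloor s\rfloor_{j+1}}\quad(j<N),\qquad\Delta_{N,s}=f_s-1.$$

These functions have mean zero, and they telescope:

$$f_t=1+\sum_{j=0}^N\Delta_{j,\lfloor t\rfloor_j}.\tag{3}$$

**Algorithm 1: Noise reuse for a sequence of densities**

1. Draw a level $j$ with probability $b_j/b$, and set $\Psi\leftarrow1$.
2. For $t=0,\dots,l-1$:
   * If $2^j$ does not divide $t$, output $Y_t=Y_{t-1}$.
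   * Otherwise, set $g=\Delta_{j,t}/b_j$ and $\psi=1+\|g\|^2-g^2+\mathrm ig$. Output $Y_t$ drawn from the density $\dfrac{1+b\operatorname{Im}(\Psi\psi(y))}{1+b\operatorname{Im}\Psi}$, and set $\Psi\leftarrow\Psi\psi(Y_t)$.

Let $\Lambda$ be the output distribution when every $f_t$ equals 1.

**Lemma 4.2.** *Suppose that $b\le1/6$ and that, for every $j$,*

$$\sup_{s,y}|\Delta_{j,s}(y)|\le b_j,\qquad\sum_s\|\Delta_{j,s}\|^2\le b_j^2.\tag{4}$$

*Then each $Y_t$ has density $f_t$, and the distribution of the whole output lies between $(1-eb)\Lambda$ and $(1+eb)\Lambda$. In particular, Algorithm 1 is $6b$-LDP on the inputs satisfying (4).*

*Proof.* Given $j$, the freshly drawn reports have the joint density of Lemma 4.1. This gives the two-sided bound. It also shows that, given $j$, the report $Y_t$ has density $1+(b/b_j)\Delta_{j,\lfloor t\rfloor_j}$. Averaging over $j$ and using (3) gives $f_t$.

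The function $\ln\frac{1+eb}{1-eb}$ is convex in $b$, vanishes at $0$, and is below 1 at $b=1/6$. It is therefore at most $6b$. □

### 4.3 Applying the Mechanism to Streaming Data Collection

**Theorem 4.3.** *Let $R$ be $\epsilon$-root-private, with $18(J+1)\epsilon\le1$. There is an $18(J+1)\epsilon$-LDP streaming mechanism with $Y_t\sim R(x_t)$ for all $x\in K$ and all $t$.*

*Proof.* Fix $u_0\in V$ and let $Q=R(u_0)$. Let $p_u\in[e^{-\epsilon},e^\epsilon]$ be the density of $R(u)$. Run Algorithm 1 with $f_t=p_{x_t}$, $N=J$ and $b_j=3\epsilon$. Since $\epsilon\le1/18$, we have $|\Delta_{j,s}|\le e^\epsilon-e^{-\epsilon}\le3\epsilon$.

Each $\Delta_{j,s}$ has the form $p_u-p_v$. At every level, the corresponding distances $\rho(u,v)$ sum to at most $2l$. For $j<J$, this follows from (A1), since the nonzero terms span non-overlapping time intervals. For $j=J$, the sum is at most $\lceil l/2^J\rceil D\le l+D$. By (2),

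$$\sum_s\|\Delta_{j,s}\|^2\le4e^\epsilon\cdot\frac{\epsilon^2}{l}\cdot2l\le9\epsilon^2.$$

Lemma 4.2 applies with $b=3(J+1)\epsilon$. □

**Space and time complexity.** Besides her level, the user stores one earlier item, one report and one complex number. A fresh report takes $O(1)$ expected draws from $Q$ by rejection sampling, given access to $p_u(y)$ and $\|p_u-p_v\|$.

Large budgets need a different construction, given in Appendix A.1.

**Theorem 4.4.** *Let $R$ be any randomizer with $H^2(R(u),R(v))\le\kappa\rho(u,v)/l$ for all $u,v$, and let $0<\zeta\le1/2$. There is an $\epsilon'$-LDP streaming mechanism with $\mathrm{TV}(Y_t,R(x_t))\le\zeta$ for all $x\in K$ and all $t$, where*

$$\epsilon'=O\big((1+\kappa\log^4l)\,\log(l|V|)\,\log(1/\zeta)\big).$$

## 5 THEORETICAL ANALYSIS

### 5.1 Main Result

**Theorem 5.1 (Square-root law).** *In the setting of Section 3.1, fix any task for $n$ users and any $\epsilon>0$.*

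*(a) If an $\epsilon$-LDP streaming protocol solves the task with failure probability $\beta$, then so does a $16\epsilon$-root-private one-shot protocol.*

*Conversely, suppose that an $\epsilon$-root-private one-shot protocol solves the task with failure probability $\beta$.*

*(b) If $18(J+1)\epsilon\le1$, then so does an $18(J+1)\epsilon$-LDP streaming protocol.*

*(c) Otherwise, for each $0<\zeta\le1/2$, a streaming protocol solves it with failure probability $\beta+\zeta$ and pure privacy budget $O\big(\epsilon\log^4l\cdot\log(l|V|)\cdot\log(n/\zeta)\big)$.*

Part (a) rests on the following theorem. It needs only a bound on mutual information, so it also applies to Gaussian mechanisms such as CGM.

**Theorem 5.2 (Extraction).** *Let $\mathcal M$ be a mechanism on $K$ with $I(X;\mathcal M(X))\le\kappa$ for every random $X\in K$. There are distributions $\lambda_{t,u}$ on $\{x\in K:x_t=u\}$ with the following property. If $R_t(u)$ denotes the output of $\mathcal M$ on a stream drawn from $\lambda_{t,u}$, then*

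$$\sum_{t=0}^{l-1}H^2(R_t(u),R_t(v))\le16\kappa\,\rho(u,v)\qquad\text{for all }u,v\in V.\tag{5}$$

The constant does not depend on the size or geometry of $V$. Three features of Theorem 5.1 cannot be removed, as we prove in Appendix A.2.

**Proposition 5.3.**

*(i) The factor in (b) must be $\Omega(\log D)$ in the worst case.*

*(ii) The factor in (c) cannot be bounded by a polynomial in $\log l$ and $\log(n/\zeta)$ alone.*

*(iii) With a common clock, the factor in (a) must be $\Omega(l^{1/4})$ for some tasks.*

### 5.2 Proof of Theorem 5.2

**Step 1: duality.** The families $\lambda=(\lambda_{t,u})$ form a finite product of simplices. This product is nonempty because constant streams are valid. For a probability distribution $a$ on ordered pairs $u\ne v$, put

$$G(\lambda,a)=\sum_{u\ne v}\frac{a(u,v)}{\rho(u,v)}\sum_{t=0}^{l-1}H^2(R_t(u),R_t(v)).$$

This function is continuous and convex in $\lambda$, and linear in $a$. By the minimax theorem, it suffices to find, for each $a$, some $\lambda$ with $G(\lambda,a)\le16\kappa$. Symmetrizing $a$ does not change $G$, so assume $a(u,v)=a(v,u)$.

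**Step 2: a random itinerary.** For each ordered pair with $a(u,v)>0$, create two *moves*:

* $\mathrm{go}(u,v)$ follows the route from $u$ to $v$;
* $\mathrm{wait}(u,v)$ stays at $u$.

Either move $m$ has duration $r_m=\rho(u,v)$ and weight $w_m=a(u,v)/(2\rho(u,v))$. Thus $\sum_mw_mr_m=1$. Write $m^-$ and $m^+$ for the points where $m$ starts and ends. By symmetry, the moves starting at $u$ and the moves ending at $u$ have the same total weight, which we call $\pi(u)$.

Define a Markov chain on the pairs $(m,i)$ with $0\le i<r_m$. It passes from $(m,i)$ to $(m,i+1)$ while $i+1<r_m$. From $(m,r_m-1)$, it passes to $(m',0)$ with probability $w_{m'}/\pi(m^+)$, for each move $m'$ starting at $m^+$. Giving each state $(m,i)$ probability $w_m$ defines a stationary distribution.

Let $(Z_t)_{t\in\mathbb Z}$ be the stationary chain. When $Z_t=(m,i)$, let $X_t$ be the position after $i$ steps of $m$. By (A2), $X=(X_0,\dots,X_{l-1})$ lies in $K$. Let $Y=\mathcal M(X)$. By data processing, any finite part of $Z$ has mutual information at most $\kappa$ with $Y$.

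For $t\in\mathbb Z$ and $\pi(u)>0$, define two conditional distributions of $Y$:

* $P_{t,u}$, given that some move starts at $u$ at time $t$;
* $P_{t,m}$, given that the move $m$ starts at time $t$.

For $0\le t<l$, let $\lambda_{t,u}$ be the distribution of $X$ under the first conditioning. Then $R_t(u)=P_{t,u}$. Points with $\pi(u)=0$ do not contribute to $G$, and for them we choose $\lambda_{t,u}$ arbitrarily.

**Step 3: reading the itinerary in both directions.** Let $S_s=u$ if a move starts at $u$ at time $s$, and let $S_s=Z_s$ otherwise. Then $S_s$ is a function of $Z_{s-1}$, and it is also a function of $Z_s$. Given $S_s$, the past $Z_{<s}$ and the future $Z_{\ge s}$ are independent.

Restrict the chain to the times $-1,\dots,l+D$. For $0\le s\le l+D$, these properties give

$$I(Z_s;Y\mid Z_{<s})=I(Z_s;Y,Z_{<s}\mid S_s)\ge I(Z_s;Y\mid S_s)=\sum_mw_m\mathrm{KL}(P_{s,m}\|P_{s,m^-}).$$

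The last equality holds because $S_s$ determines $Z_s$ unless a move starts at time $s$, and $m$ starts then with probability $w_m$. In the same way,

$$I(Z_{s-1};Y\mid Z_{\ge s})\ge I(Z_{s-1};Y\mid S_s)=\sum_mw_m\mathrm{KL}(P_{s-r_m,m}\|P_{s,m^+}).$$

By the chain rule, the left side of each display sums over $s$ to at most $\kappa$. Put

$$E_{t,m}=H^2(P_{t,m},P_{t,m^-})+H^2(P_{t,m},P_{t+r_m,m^+}).$$

Using $H^2\le\mathrm{KL}$ and $r_m\le D$, we obtain

$$\sum_{t=0}^{l-1}\sum_mw_mE_{t,m}\le2\kappa.\tag{6}$$

**Step 4: comparing two points at the same time.** Fix a pair with $a(u,v)>0$, and let $r=\rho(u,v)$. The moves $\mathrm{go}(u,v)$ and $\mathrm{wait}(v,u)$ both end at $v$ after $r$ steps. Apply the triangle inequality along

$$P_{t,u},\quad P_{t,\mathrm{go}(u,v)},\quad P_{t+r,v},\quad P_{t,\mathrm{wait}(v,u)},\quad P_{t,v}.$$

By Cauchy–Schwarz,

$$H^2(P_{t,u},P_{t,v})\le4\big(E_{t,\mathrm{go}(u,v)}+E_{t,\mathrm{wait}(v,u)}\big).$$

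Multiply by $a(u,v)/\rho(u,v)$, which is twice the weight of either move. Then sum over $t$ and over the ordered pairs. For each $t$, every move occurs exactly once, so (6) gives $G(\lambda,a)\le16\kappa$. □

### 5.3 Proof of Theorem 5.1

For (a), apply Theorem 5.2 to each user's mechanism, with $\kappa=\kappa(\epsilon)$ by (1). On input $u$, the user draws a uniform timestamp $t$ and sends $(t,R_t(u))$. This is $\epsilon$-LDP, because each $R_t(u)$ is a mixture of output distributions of her streaming mechanism. By (5), the squared Hellinger distance between her messages on $u$ and $v$ is at most

$$16\kappa(\epsilon)\rho(u,v)/l\le\kappa(16\epsilon)\rho(u,v)/l.$$

The aggregator runs the streaming algorithm with the received timestamps. Conditioned on these timestamps, the simulated streams are valid and their current items are the true inputs. The failure probability is therefore at most $\beta$.

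For (b), apply Theorem 4.3 to each user's randomizer. Given the streams, the current reports are independent and have exactly the one-shot distributions. The one-shot aggregator therefore keeps its guarantee.

For (c), use Theorem 4.4 with error $\zeta/n$ per user. The stated budget follows from $\kappa(\epsilon)\le\epsilon$ and $1<18(J+1)\epsilon$. □

**Remark.** Theorem 4.3 is nearly optimal for *each* randomizer to which it applies. If an $\epsilon$-LDP mechanism has $Y_t\sim R(x_t)$ for all $x$ and $t$, then $R$ is a post-processing of the extracted randomizer. Hence $R$ is $16\epsilon$-root-private.

## 6 APPLICATIONS

Throughout this section, $\epsilon\le1$ and the users have a *common clock*. Their streams are i.i.d. from an unknown distribution on $K$, and $\mu_t$ is the distribution of $x_t$. Maps on $V$ are extended linearly to distributions on $V$.

**Lemma 6.1.** *For every $\epsilon$-LDP streaming protocol with $n$ users, there are maps $\xi_0,\dots,\xi_{l-1}$ from $V$ to a Hilbert space such that*

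$$\sum_t\|\xi_t(u)-\xi_t(v)\|^2\le175\,\epsilon^2\rho(u,v).\tag{7}$$

*Moreover, for each $t$ and $\mu$ there is a stream distribution with $\mu_t=\mu$, such that the resulting distributions $T_{t,\mu}$ of all users' reports satisfy*

$$\mathrm{TV}^2(T_{t,\mu},T_{t,\nu})\le n\|\xi_t(\mu)-\xi_t(\nu)\|^2.\tag{8}$$

*Proof.* Apply Theorem 5.2 to the mechanism that outputs $(k,\mathcal M_k(x))$ for a uniform user index $k$. Let $Q$ be its output on a fixed stream, and let $\xi_t(u)$ be the density of $R_t(u)$. Then (2) and (5) give (7), since $64e<175$.

Use the stream distribution $\sum_u\mu(u)\lambda_{t,u}$. Subadditivity gives $H^2(T_{t,\mu},T_{t,\nu})\le nH^2(R_t(\mu),R_t(\nu))$. Now (2) gives (8). □

### 6.1 Workloads of Convex Queries

A *convex query* is a pair $(\mathcal A,\mathcal B)$ of disjoint, nonempty, compact convex sets of distributions on $V$. It asks which set contains $\mu_t$, given that one does. For a finite nonempty workload $W$, let $n^*(W)$ be the least number of users with which one $\epsilon$-LDP protocol answers any single query of $W$, at any single timestamp, with probability at least $2/3$. Define

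$$\Gamma(W)=\max_\Phi\ \min_{(\mathcal A,\mathcal B)\in W}\ \min_{\mu\in\mathcal A,\ \nu\in\mathcal B}\|\Phi(\mu)-\Phi(\nu)\|^2.$$

The maximum is over maps $\Phi:V\to\mathbb R^{|V|}$ with $\|\Phi(u)-\Phi(v)\|^2\le\rho(u,v)$. This is a convex program in a $|V|\times|V|$ Gram matrix, and it does not involve $l$. Note that $0<\Gamma(W)\le D$.

**Theorem 6.2.** *There are absolute constants $c,c'>0$ such that*

$$c\,\frac{l}{\epsilon^2\Gamma(W)}\le n^*(W)\le c'\,\frac{l\,(J+1)^2}{\epsilon^2\Gamma(W)}.$$

*Proof.* For the lower bound, take a query and $\mu\in\mathcal A$, $\nu\in\mathcal B$. Correctness and (8) give $\|\xi_t(\mu)-\xi_t(\nu)\|^2\ge1/(9n)$ for every $t$. By (7), the map $\Phi=(\xi_0,\dots,\xi_{l-1})/(\sqrt{175}\,\epsilon)$ is feasible, as its image spans at most $|V|$ dimensions. Hence $\Gamma(W)\ge l/(1575\,n\epsilon^2)$.

For the upper bound, translate an optimal $\Phi$ so that $\Phi(u_0)=0$. Then $\phi=\Phi/\sqrt l$ takes values in the unit ball. Let $Q$ be uniform on $\{\pm1\}^{|V|}$, let $\theta=\epsilon/(36(J+1))$, and put

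$$p_u(y)=1+\theta\operatorname{Im}\prod_k(1+\mathrm i\phi_k(u)y_k).$$

By Lemma 4.1, this is a density with $|p_u-1|\le e\theta$, under which $y$ has mean $\theta\phi(u)$.

For $\phi$ in the unit ball, the product has modulus at most $\sqrt e$. Its derivative in a direction $\dot\phi$ equals the product itself times

$$\sum_k\frac{\dot\phi_k\phi_k+\mathrm i\dot\phi_ky_k}{1+\phi_k^2}.$$

The real and imaginary parts of this sum each have $L^2(Q)$ norm at most $\|\dot\phi\|$. Integrating along a segment gives $\|p_u-p_v\|^2\le2e\theta^2\rho(u,v)/l$. As in the proof of Theorem 4.3, condition (4) holds with $N=J$ and $b_j=6\theta$. Algorithm 1 is therefore $\epsilon$-LDP.

For each query, some unit vector $w$ separates $\Phi(\mathcal A)$ from $\Phi(\mathcal B)$ with a gap of at least $\sqrt{\Gamma(W)}$. The statistic $\langle w,Y_t\rangle$ has mean $\theta\langle w,\Phi(\mu_t)\rangle/\sqrt l$ and second moment at most 2. By Chebyshev's inequality, thresholding its average over $n\ge24l/(\theta^2\Gamma(W))$ users succeeds. □

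### 6.2 Histograms and Hot Spots

Let $C=2^{-J}$ and $V=\{0,C,2C,\dots,1\}^d$, and measure distances in $\ell_\infty$. Let $K$ consist of the streams with differential bound $C$. Thus $\rho(u,v)=\|u-v\|_\infty/C$ and $L:=Cl\ge1$. For a power of two $h\in[C,1]$, write $V_h=\{0,h,\dots,1\}^d$. Let $W_1$ denote the earth mover's distance. In this setting no logarithmic gap remains.

**Theorem 6.3.** *The following hold with constants depending only on $d$.*

*(a) If $h_*=(L/n\epsilon^2)^{1/(2d+1)}$ lies in $[C,1]$, the minimax value of $\max_t\mathbb E\,W_1(\hat\mu_t,\mu_t)$ is $\Theta(h_*)$.*

*(b) Fix a power of two $h\in[C,1]$ and $0<\alpha\le1$. For each $z\in V_h$, ask whether $\mu_t$ has mass at least $\alpha$ within distance $h/(4d)$ of $z$, or mass at most $\alpha/2$ at distance less than $h$ from $z$. This workload has $n^*=\Theta(L/(h\alpha^2\epsilon^2))$.*

*Proof.* **A randomizer for one scale.** For $z\in V_h$, let $\phi_{h,z}(u)=\prod_{r=1}^d(1-|u_r-z_r|/h)_+$. These functions sum to 1, and

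$$\sum_z|\phi_{h,z}(u)-\phi_{h,z}(v)|\le2d\min\{1,\|u-v\|_\infty/h\}.$$

Let $Q$ be uniform on $\{\pm1\}^{V_h}$, and define

$$p_u(y)=1+a_h\sum_zy_z\phi_{h,z}(u),\qquad a_h=\frac{\epsilon}{102\,d}\sqrt{h/L}.$$

Level $j\le J$ has at most $2l/2^j$ terms. So (4) holds with $N=J$ and

$$b_j=2d\,a_h\min\{1,2^jC/h\}\sqrt{2l/2^j}.$$

These weights decay by a factor $\sqrt2$ per level on both sides of $2^j=h/C$. Hence $b\le17d\,a_h\sqrt{L/h}=\epsilon/6$, and Algorithm 1 is $\epsilon$-LDP. Coordinate $z$ of its report is a sign with mean $a_h\phi_{h,z}(\mu_t)$.

**Part (b).** In the first case $\phi_{h,z}(\mu_t)\ge3\alpha/4$, and in the second $\phi_{h,z}(\mu_t)\le\alpha/2$. Thus $O(1/(a_h\alpha)^2)$ users suffice.

Conversely, let $v\in V_h$ be at distance $h$ from $z$. By (7), some $t$ has $\|\xi_t(z)-\xi_t(v)\|^2\le175\epsilon^2h/L$. Applying (8) to $\alpha\delta_z+(1-\alpha)\delta_v$ and $\delta_v$ gives the lower bound.

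**Part (a), upper bound.** Choose $h=2^{-I}$ with $h\le h_*<2h$, and put $h_i=2^{-i}$. Each user publishes a random scale $i\in\{0,\dots,I\}$, drawn with probability $\omega_i\propto2^{(i-I)/2}$, and runs the mechanism for $h_i$. Note that $\omega_i\ge2^{(i-I)/2}/4$. Reweighted averages give unbiased estimates $\hat m_{i,z}$ of $\phi_{h_i,z}(\mu_t)$, with variance at most $1/(n\omega_ia_{h_i}^2)$.

Let $f$ be 1-Lipschitz with $f(0)=0$, and let $f_i=\sum_zf(z)\phi_{h_i,z}$ be its multilinear interpolant. Then $|f-f_i|\le h_i$. With $f_{-1}=0$, each difference $f_i-f_{i-1}$ is a combination of the functions $\phi_{h_i,z}$, with coefficients of size at most $2h_i$. Kantorovich duality gives

$$W_1(\mu,\nu)\le2h+2\sum_ih_i\sum_z|\phi_{h_i,z}(\mu)-\phi_{h_i,z}(\nu)|.$$

Let $\hat\mu_t$ minimize $\sum_ih_i\sum_z|\phi_{h_i,z}(\mu)-\hat m_{i,z}|$ over distributions $\mu$ on $V$. Since $|V_{h_i}|\le(2/h_i)^d$, the triangle inequality gives

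$$\mathbb E\,W_1(\hat\mu_t,\mu_t)=O\Big(h+\sqrt{\frac{L}{n\epsilon^2}}\sum_{i\le I}h_i^{1/2-d}\,2^{(I-i)/4}\Big).$$

The sum is $O(h^{1/2-d})$ because $d-\frac12>\frac14$. The error is therefore $O(h_*)$.

**Part (a), lower bound.** With the same $h$, choose $m\ge h^{-d}/2$ disjoint pairs $(u_k,v_k)$ in $V_h$, each at distance $h$. Let $\theta=1/60$. For $\sigma\in\{\pm1\}^m$, let $\mu^\sigma$ give mass $(1+\theta\sigma_k)/(2m)$ to $u_k$ and mass $(1-\theta\sigma_k)/(2m)$ to $v_k$. Distinct points of $V_h$ are at least $h$ apart. So $W_1(\mu^\sigma,\mu^{\sigma'})$ is at least $\theta h/m$ times the Hamming distance between $\sigma$ and $\sigma'$.

By (7), at some timestamp $t$ the average of $\|\xi_t(u_k)-\xi_t(v_k)\|^2$ over $k$ is at most $175\epsilon^2h/L$. By (8), flipping $\sigma_k$ changes the distribution of the reports by at most some $\tau_k$ in total variation, where

$$\frac1m\sum_k\tau_k^2\le n\,\frac{\theta^2}{m^2}\cdot\frac{175\epsilon^2h}{L}\le700\,\theta^2<\frac14.$$

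We finish with Assouad's argument [23]. Under uniform $\sigma$, any estimator gets at least $\sum_k(1-\tau_k)/2\ge m/4$ signs wrong in expectation. Rounding $\hat\mu_t$ to the nearest $\mu^{\sigma'}$ at most doubles its error. The expected error is thus at least $\theta h/8$. □

## 7 RELATED WORK

CGM [4] supplies the differential bound and the idea of exploiting it by reusing noise. It treats Gaussian perturbation of numerical values under approximate LDP, and its optimality discussion compares Gaussian reuse schemes with one another. Memoization [9, 13] also reuses reports, but does not make all valid streams indistinguishable with a small budget.

Erlingsson et al. [12] and Ohrimenko et al. [20] estimate counts on Boolean streams with at most $k$ changes. The latter obtain error $O(\epsilon^{-1}\log l\sqrt{kn\log(l/\beta)})$. Algorithm 1 borrows their random choice of a level in the binary tree of [10]. Correlating reports to obtain square-root composition under pure LDP is due to Bun et al. [6], and [20] does this online for sign reports. Lemma 4.1 plays that role here for general densities.

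The closest general characterization is that of Edmonds et al. [11]. They show that an approximate factorization norm governs non-interactive LDP for linear queries. For streams, their matrix has one column for each valid stream, and their mechanism reads the whole input. Theorem 5.1 covers arbitrary tasks, yields online mechanisms, and reduces the domain from $K$ to $V$. Rohde and Steinberger [21] characterize one-shot private estimation rates by moduli of continuity.

Metric privacy [2, 8] is usually adopted as a relaxation of LDP, and has recently been applied to whole curves [18]. For $\epsilon\le1$, metric privacy with respect to $\epsilon\sqrt{\rho/l}$ implies $\epsilon$-root privacy. In our results, a metric condition arises as a consequence of ordinary LDP for streams. Other work on repeated collection assumes that a user's items are independent draws from fixed or rarely changing distributions [14, 15].

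Several ideas in the proofs come from other fields. Turning dual weights into a Markov chain follows Ball [3], and reading a chain in both directions parallels [19]. Bounding sums of Hellinger distances by information is a standard direct-sum technique [5]. Andoni et al. [1] combine direct sums with duality to derive embeddings from sketches. Appendix A.1 uses Poisson sampling, as in channel simulation [17], and the classical Rademacher–Menshov dyadic argument. To our knowledge, the extraction theorem and the resulting equivalence are new.

## 8 CONCLUSION

For non-interactive protocols with independent randomness and individual clocks, private monitoring of slowly moving data is equivalent, up to logarithmic factors, to a one-shot problem. It is enough to design a randomizer whose Hellinger distances grow at most like the square root of the travel time. Noise reuse then turns it into a streaming mechanism.

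We have not treated protocols with feedback from the aggregator. We also make no efficiency claim for Theorems 4.4 and 5.2. Both are natural directions for future work, as is the exact polylogarithmic loss for large budgets.

## A APPENDIX

### A.1 Proof of Theorem 4.4

The user maintains a pool of candidate reports. A candidate is retired once its likelihood has varied too much. We bound the number of candidates ever created, and then bound the privacy cost of each.

Let $Q=|V|^{-1}\sum_uR(u)$, so that $R(u)$ has a density $p_u\in[0,|V|]$. Fix $x\in K$ and put

$$q_t(y)=\sqrt{p_{x_t}(y)},\qquad N=\lceil\log_2l\rceil,\qquad\eta=\frac1{24(N+1)},\qquad\gamma=\ln(3/\zeta).$$

For a real sequence $q$, define its *2-variation* on $[s,t]$ by

$$\mathcal V(q;s,t)^2=\max_{s\le t_0<\dots<t_k\le t}\ \sum_i(q_{t_i}-q_{t_{i-1}})^2.$$

**Epochs.** For each $y$, set $\tau_0=0$. Let $\tau_{k+1}$ be the first $t>\tau_k$, if any, with

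$$\mathcal V(q(y);\tau_k,t)>\eta\,q_{\tau_k}(y).$$

The times $\tau_k$ start the *epochs* of $y$, which partition $\{0,\dots,l-1\}$. Whether an epoch starts at $t$ is known at time $t$. If $q(y)$ is zero at the start of an epoch, it is zero throughout that epoch.

Let $v_k=\mathcal V(q(y);\tau_k,\tau_{k+1})$. Then $q_{\tau_{k+1}}\le q_{\tau_k}+v_k\le2v_k/\eta$. Also, $\sum_kv_k^2\le\mathcal V(q(y);0,l-1)^2$.

Every integer interval in $[0,l-1]$ splits into at most $2N$ dyadic intervals. By Cauchy–Schwarz, $\mathcal V(q(y);0,l-1)^2$ is at most $2N$ times the sum of the squared increments of $q(y)$ over all dyadic intervals in $[0,l-1]$. These intervals have at most $N$ different lengths. By (A1) and the hypothesis on $R$, each length contributes at most $2\kappa$ after integration over $y$. Therefore

$$\int\sum_kq_{\tau_k}(y)^2\,Q(dy)\le1+16N^2\kappa/\eta^2.\tag{9}$$

**Candidates.** At each time $s$, draw an independent Poisson process of candidates with intensity

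$$2\gamma\,q_s(y)^2\,\mathbf 1[s\text{ starts an epoch of }y]\;Q(dy).$$

Consider a candidate $y$ with epoch $[s,s')$. Put $a_t=q_t(y)^2/(2q_s(y)^2)$ during the epoch. Extend this sequence by $1/2$ before the epoch and by its last value after it. Within the epoch,

$$|a_t-a_{t'}|\le(1+\eta)\,|q_t(y)-q_{t'}(y)|/q_s(y).$$

Hence $a_0=1/2$ and $\mathcal V(a;0,l-1)\le2\eta$.

Run an independent copy of Algorithm 1 on the distributions $\mathrm{Bernoulli}(a_t)$. Use a fair coin as the reference measure, top level $N$, and $b_j=4\eta$. Condition (4) holds, and $b=1/6$. We obtain coins $c_0,\dots,c_{l-1}$ with $\Pr[c_t=1]=a_t$. Their joint distribution is at most $\frac32\Lambda$, where $\Lambda$ is a fixed distribution. The coins before time $s$ can be generated at time $s$, so the procedure is online.

The candidate's *record* is $(s,s',y,c_0,\dots,c_{l-1})$. A record is *accepted* at time $t$ if $s\le t<s'$ and $c_t=1$. The report $Y_t$ is the value $y$ of a uniformly chosen accepted record, or a fixed default if there is none. This rule uses only the records, and it can be applied at time $t$.

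**Accuracy.** We use the marking, mapping and superposition properties of Poisson processes [16]. The records form a Poisson process, whose intensity we call $\nu_x$. Exactly one epoch of each $y$ contains $t$; let $s$ be its start. The values accepted at time $t$ then form a Poisson process with intensity

$$2\gamma\,q_s(y)^2a_t\,Q(dy)=\gamma\,p_{x_t}(y)\,Q(dy).$$

This process is empty with probability $e^{-\gamma}$. Conditioned on its being nonempty, $Y_t\sim R(x_t)$.

By (9), the total mass of $\nu_x$ is at most $\bar m=2\gamma(1+16N^2\kappa/\eta^2)$. Let $\mathcal M_0$ be the mechanism that keeps only the first $m=\lceil3\bar m\rceil$ candidates, breaking ties at random. By the exponential Markov inequality, it discards a candidate with probability at most $e^{(e-1)\bar m-m}\le e^{-\gamma}$.

**Privacy.** Let $\nu_0$ be the product of the uniform distribution on $\{0,\dots,l-1\}\times\{1,\dots,l\}$ with $Q$ and $\Lambda$. Then $\nu_x\le\gamma B\nu_0$, where $B=3l^2|V|$. Let $\mathcal M_*$ be the distribution of the reports when the records form a Poisson process with intensity $\gamma\nu_0$. It does not depend on $x$.

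Fix an event $O$. Let $\varphi(S)$ be the probability that the reporting rule, applied to a collection $S$ of records, produces an output in $O$. The kept records are one of the subcollections of size at most $m$. For a Poisson process with intensity $\nu$, the expected sum of $\varphi$ over the subcollections of size $k$ is $\frac1{k!}\int\varphi\,d\nu^{\otimes k}$ [16]. Hence

$$\Pr[\mathcal M_0(x)\in O]\le\sum_{k\le m}\frac1{k!}\int\varphi\,d\nu_x^{\otimes k}\le B^m\sum_{k\ge0}\frac{\gamma^k}{k!}\int\varphi\,d\nu_0^{\otimes k}=B^me^\gamma\mathcal M_*(O).$$

The final mechanism follows $\mathcal M_*$ with probability $e^{-\gamma}$, and $\mathcal M_0$ otherwise. Its output distribution lies between $e^{-\gamma}\mathcal M_*$ and $B^me^\gamma\mathcal M_*$. It is therefore $(m\ln B+2\gamma)$-LDP, which is the claimed budget. Each report is within $3e^{-\gamma}=\zeta$ of $R(x_t)$ in total variation. □

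### A.2 Proof of Proposition 5.3

**(i)** Let $V=\{0,1\}$ and $\rho(0,1)=D=l=4m$, and let $K$ contain the streams with at most two changes. All users currently hold the same bit, and the task is to output it with failure probability $1/3$. Randomized response with budget $O(n^{-1/2})$ solves this task, and it is root-private with the same budget.

The streaming lower bound is a variant of the known bound for threshold queries [11]. Assume $\epsilon\le1$ and fix a user's mechanism $\mathcal M$. For $0\le\tau\le l$, let $x^\tau_t=\mathbf 1[t\ge\tau]$, and let $1+g_\tau$ be the density of $\mathcal M(x^\tau)$ with respect to $\mathcal M(x^0)$. Then $\|g_\tau\|\le2\epsilon$. Put $g_\tau=0$ for all other integers $\tau$.

Let $c_s=1/(2s+1)$ for $0\le s<m$, and let $S=\sum_sc_s=\Omega(\log l)$. For $m\le t<3m$, draw $s$ with probability $c_s/S$. The stream $x^{t-s}$ has bit 1 at time $t$, and the stream $x^{t+1+s}$ has bit 0. The two resulting output densities differ by

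$$S^{-1}\sum_sc_s(g_{t-s}-g_{t+1+s}).$$

This is a convolution in $t$. Its Fourier multiplier has modulus $2S^{-1}\big|\sum_sc_s\sin((2s+1)\omega/2)\big|$. This modulus is $O(1/S)$, because the Fourier partial sums of a square wave are uniformly bounded.

By Parseval's identity and (2), the squared Hellinger distances sum over $t$ to $O(l\epsilon^2/S^2)$. Now let the users draw their streams independently. At some $t$, the two distributions of all reports are at squared distance $O(n\epsilon^2/\log^2l)$. Hence $\epsilon=\Omega(n^{-1/2}\log D)$. Taking $n\ge\log^2l$ proves (i).

**(ii)** Let $D=1$, $|V|=2^l$, $K=V^l$ and $n=1$. The task is to output the user's item. Randomized response on $V$ with $\epsilon=2l$ succeeds with probability at least $2/3$. It is $\epsilon$-root-private because $H^2\le2$.

Suppose that a streaming protocol with budget $\epsilon'$ succeeds with probability at least $1/2$. Give it independent uniform items. By (1) and Fano's inequality,

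$$\epsilon'\ge I(X;Y)\ge\sum_tI(X_t;Y)\ge l\big(\tfrac12\ln|V|-\ln2\big).$$

For large $l$, this gives $\epsilon'/\epsilon=\Omega(\log|V|)=\Omega(l)$.

**(iii)** Let $V=\{0,1\}$, $D=1$ and $K=V^l$. Split the users into $l$ groups of size $\Theta(l)$. The members of each group currently share a bit. The task is to name any group together with its bit, with failure probability $1/3$. With a common clock, group $t$ uses randomized response at time $t$ only. For a large enough constant in the group size, budget $l^{-1/2}$ suffices.

Now consider an $\epsilon$-root-private one-shot protocol with $\epsilon\le1$, and give the groups independent uniform bits. Each user's log-likelihood ratio is bounded by $\epsilon$ in absolute value. Under either bit, its mean and second moment therefore have size $O(H^2)=O(\epsilon^2/l)$. Its sum over a group thus has fourth moment $O(\epsilon^4)$.

By Markov's inequality and a union bound, all $l$ sums lie in $[-0.2,0.2]$, except with probability $O(l\epsilon^4)$. In that event, every answer has posterior success probability below $0.55$. Success probability $2/3$ therefore requires $\epsilon=\Omega(l^{-1/4})$, which is $\Omega(l^{1/4})$ times the common-clock budget. □
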